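# Plan One Power Higher: Choosing the Cost Exponent in Rolling-Horizon Dynamic Vehicle Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**—One way to route vehicles to tasks that arrive over time is to repeatedly minimize the sum of the $p$-th powers of the waits of the known tasks. We show that a rolling-horizon version of this policy controls the $(p-1)$-th moment of the system time. Consider Poisson arrivals with any spatial distribution on a compact metric space, any number of vehicles, a load factor bounded away from one, and service times with enough moments. With a sufficiently long horizon, planning with $p=q+1$ keeps the $q$-th moment within a constant factor of the optimum for clairvoyant vehicles of one third the speed, up to an additive horizon term. Under a local doubling condition on the demand, the same holds at equal speed. For every other $p\ge1$ the guarantee fails by an unbounded factor, already for one vehicle in the plane. In general metrics, no policy has such a guarantee for all $q\in[1,2]$ at once.

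**Index Terms**—Dynamic vehicle routing; planning, scheduling and coordination; spatial queues.

## I. Introduction

In the Dynamic Vehicle Routing Problem (DVRP), $m$ vehicles serve tasks that appear at random times and places. The model describes repair crews, service robots and monitoring drones. If tasks arrive at rate $\lambda$ and need mean on-site time $\bar s$, the load factor is $\rho=\lambda\bar s/m$. The classical performance guarantees concern Euclidean regions in the limits $\rho\to0$ and $\rho\to1$ [2]–[4].

Botros et al. [1] addressed the loads in between, where both typical and long waits matter. Their $c^p$-BATCH policy repeatedly minimizes the $p$-norm of the waits of the outstanding tasks, including the time already waited. They study its stability in the plane and select $p=1.5$ by simulation. This leaves open whether such re-optimization is ever close to optimal, and which $p$ suits a given objective.

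In this paper we answer both questions for a rolling-horizon form of their policy. To control the $q$-th moment, one must plan with $p=q+1$.

An informal calculation explains the shift. Suppose site $i$ receives tasks at rate $\lambda_i$ and is visited every $\tau_i$ time units. Minimizing $\sum_i\lambda_i\tau_i^q$ under a budget on $\sum_i1/\tau_i$ equalizes the quantities $\lambda_i\tau_i^{q+1}$. A planner with exponent $p$ values a task of age $t$ at about $t^{p-1}$, so it equalizes $\lambda_i\tau_i^p$. The two rules agree when $p=q+1$. A proof must also handle travel shared between tasks, locations that never repeat, and service that occupies most of the fleet's time.

**Related Work:** Bertsimas and van Ryzin [2], [3] introduced the model and the nearest-neighbor lower bounds that our Lemma 2 adapts. Pavone et al. [4] gave adaptive policies with light- and heavy-load guarantees. Cachon et al. [5] recently found the order of the optimal mean system time for uniform planar demand with a service radius. Ferrucci and Bock [6] re-optimize a quadratic cost. We know of no earlier near-optimality guarantee for this type of re-optimization in the DVRP.

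The closest precedent for the shift is in broadcast scheduling, where every page costs one time slot and there is no routing. Most Requests First, the analogue of $p=1$, performs badly [7]. Longest Wait First, the analogue of $p=2$, is constant-competitive for the mean wait with constant extra speed [8]. Chekuri et al. [9] extend this to $L_k$ norms with speed $O(k)$. These results allow adversarial arrivals. We borrow their idea of charging part of a policy's cost to itself.

Comparing a max-weight rule with a randomized one is standard; see [10]. Solutions made of a shared backbone and individual detours appear in the a priori TSP [11]. They also appear in the constant-factor algorithm of Mari et al. [12] for travel plus linear delay on trees with known Poisson rates.

**Contributions:** First, we prove the guarantee in the abstract for a class of polynomially growing waiting costs $f$, by planning with the antiderivative of $f$ (Theorem 1). It requires $\rho\le\bar\rho<1$, a moment condition on service times and a sufficiently long horizon $h$, and it has an additive term $f(h)$. The benchmark has one third of our speed, or equal speed for locally doubling demand. The policy uses neither the arrival rate, the spatial distribution nor a partition of the environment.

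Second, we show that $q+1$ is the only exponent with this guarantee, at every load (Theorem 2). Within this policy family, the mean calls for $p=2$, while $p=1.5$ corresponds to the mean square root of the system time.

Third, we construct finite metric instances on which no policy is near-optimal for all $q\in[1,2]$ (Theorem 3). In the static problem, one tour is within a factor $8$ for all norms [13].

## II. Problem Formulation

Let $(\mathcal E,d)$ be a compact metric space of diameter $D>0$, with closed balls $B(x,r)$. Our $m$ vehicles move at unit speed. The system starts empty, and tasks arrive in a Poisson process of rate $\lambda$. Task $j$ has arrival time $\alpha_j$, location $x_j\sim\mu$ and service time $s_j\ge0$ with mean $\bar s$. Locations and service times are i.i.d. and independent of each other and of the arrivals. A policy learns $s_j$ only by serving task $j$.

A *schedule of speed $\sigma$* assigns tasks to vehicles, in order, with start times $b_j\ge\alpha_j$. If $i$ precedes $j$ on a vehicle, then $b_j\ge b_i+s_i+d(x_i,x_j)/\sigma$. A schedule may depend on the entire future. Its speed affects travel only.

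The system time is $T_j=b_j+s_j-\alpha_j$, or $\infty$ if $j$ is never served. The long-run cost per task of a schedule $\pi$ is

$$J_f(\pi)=\limsup_{t\to\infty}\frac1{\lambda t}\,\mathbb E\sum_{\alpha_j\le t}f\big(\min\{T_j,\,t-\alpha_j\}\big).\tag{1}$$

Let $J_f^*(\sigma)$ be the infimum over schedules of speed $\sigma$. For $f(t)=t^q$ we write $J_q$ and $J_q^*$.

**Problem 1.** Given $f$, find a static routing cost whose repeated minimization keeps $J_f$ within a constant factor of the optimum, uniformly over environments and demand.

## III. Approach

### A. Planning Cost Function

Fix a bound $\bar\rho<1$ on the load and a horizon $h>0$. Put

$$\varepsilon=(1-\bar\rho)/50,\qquad H=h/\varepsilon .$$

At a planning instant, let $\mathcal T$ be the set of outstanding tasks. The *latent wait* $t_j$ is the time since task $j$ arrived.

A *plan* consists of $m$ routes through disjoint subsets of $\mathcal T$, starting at the vehicles' positions. Each route must take time at most $h$ when every service is counted as $\bar s$. Let $S$ be the set of tasks in the plan, and let $u_j\le h$ be the planned time until $j\in S$ is completed. For an increasing convex function $F$, the cost of the plan is

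$$\sum_{j\in S}F(t_j+u_j)+\sum_{j\in\mathcal T\setminus S}F(t_j+H).\tag{2}$$

For $F(t)=t^p/p$ and $S=\mathcal T$, this is the $c^p$ cost of [1], up to a monotone transformation. The difference is that we limit the executed fragment by its duration and charge deferred tasks a fixed delay $H$.

Define the *weight* of a task of latent wait $t$ by

$$w(t)=\big(F(t+H)-F(t)\big)/H,$$

and write $w(G)=\sum_{j\in G}w(t_j)$.

**Observation 1.** Relative to deferral, including task $j$ in a plan lowers (2) by between $(1-\varepsilon)Hw(t_j)$ and $Hw(t_j)$. This follows from convexity and $u_j\le\varepsilon H$.

### B. Proposed Policy

Call the multiples of $\varepsilon h$ *ticks*.

> **Algorithm 1: $F$-HORIZON.** Starting at time $0$, repeat the following round.
> 1. Choose a plan minimizing (2).
> 2. Execute its routes.
> 3. Wait in place until the first later tick at which all routes are finished.

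For $F(t)=t^p/p$ we call this policy $c^p$-HORIZON. We assume that Step 1 is solved exactly.

## IV. Performance Analysis

In this section $F'=f$, and we make two assumptions.

**Assumption 1.** The function $f:[0,\infty)\to[0,\infty)$ is continuous and unbounded, with a positive continuous derivative on $(0,\infty)$. For some $Q\ge1$, we have $f'(ct)\le c^{Q-1}f'(t)$ for all $c\ge1$ and $t>0$.

This covers $t^q$ for $0<q\le Q$. It also covers positive combinations of these powers, such as a weighted sum of the mean and a high moment.

**Assumption 2.** We have $\rho\le\bar\rho$, $\mathbb E s_j^{Q+1}<\infty$, and

$$h\ge h_0:=\max\Big\{\frac{D+\bar s}{\varepsilon},\ \frac{Q\,m^{2/(Q+1)}\,\|s_j-\bar s\|_{Q+1}^2}{\varepsilon^2\,\bar s}\Big\}.$$

The second term is taken to be zero for constant service times.

For $\Lambda\ge1$, call the demand *$\Lambda$-regular* if

$$\mu(B(x,2r))\le\Lambda\,\mu(B(x,r))\quad\text{whenever }x\in\operatorname{supp}\mu\text{ and }\lambda h\,\mu(B(x,r))\le1 .$$

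This local doubling condition is used only for the equal-speed guarantee. It holds in each of these cases:

- $\mu$ is a doubling measure.
- $\mu$ is supported on finitely many stations, in any metric, each with arrival rate above $1/h$. Here $\Lambda=1$.
- $\mu$ has a positive continuous density on a convex body in $\mathbb R^k$, and $\lambda h$ is large enough. Here $\Lambda=2^{k+1}$, whatever the density, because only small balls are tested.

Below, $C$ denotes constants depending only on $Q$, $\bar\rho$ and, where regularity is assumed, $\Lambda$.

The weight $w(t)=H^{-1}\int_0^Hf(t+u)\,du$ also satisfies Assumption 1. Integrating the inequality $w'(u)\ge(u/t)^{Q-1}w'(t)$ over $[0,t]$ gives the first of the following bounds, and the second follows from it:

$$t\,w'(t)\le Qw(t),\qquad w(ct)\le c^Qw(t)\quad(c\ge1).\tag{3}$$

The same bounds hold for $f$, so

$$f(t)\le w(t)\le f(t+H)\le C\big(f(t)+f(h)\big).\tag{4}$$

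The proof has three parts. Lemma 1 says that no path collects weight much faster than the chosen plan. Lemma 2 turns any good schedule into a random test path with short detours. Lemma 3 controls the tasks that are too light to justify their detours. Together they show that a round collects more weight than accrues during it, apart from a term comparable to the optimal cost.

At a planning instant, let $R$ be the weight of the chosen plan and $R^*$ the largest weight of any plan. Put $\theta=R^*/((1-\varepsilon)mh)$.

**Lemma 1 (Bounding Weight by Length).** We have $R\ge(1-\varepsilon)^2mh\theta$. Every $G\subseteq\mathcal T$ that lies on a path of length $l$ satisfies

$$w(G)\le\theta\,(l+\bar s|G|+mh).$$

*Proof.* Observation 1 gives $R\ge(1-\varepsilon)R^*$, which is the first claim.

For the second, follow the path and spend $\bar s$ at each task. Group the tasks by their start times, using consecutive intervals of length $(1-\varepsilon)h$. Since $D+\bar s\le\varepsilon h$, each group is a feasible route for any vehicle. Thus $G$ is covered by at most $1+(l+\bar s|G|)/((1-\varepsilon)mh)$ plans, each of weight at most $R^*$. ∎

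**Lemma 2 (Backbone and Detours).** Let $\pi$ be a schedule of speed $1/3$, or a schedule of speed $1$ with $\Lambda$-regular demand. Suppose $J:=J_w(\pi)+w(h)$ is finite. Then there are measurable functions $A:\mathcal E\to[h,\infty)$ and $r:\mathcal E\to[0,D]$, and a random finite set $\Gamma$ lying on a path of length at most $2mh$, such that

- (a) $\int w(A)\,d\mu\le CJ$;
- (b) $\lambda\int r\,d\mu\le\frac25m(1-\rho)$;
- (c) $\mathbb P\big(d(x,\Gamma)\le r(x)\big)\ge h/(CA(x))$ for every $x$.

*Proof.* Let $\sigma\in\{1/3,1\}$ be the speed, and set $\Lambda=1$ if $\sigma=1/3$. Put

$$\delta=\frac{1-\rho}{300\Lambda^3},\qquad\beta=\frac{\lambda J}{m\delta}.$$

Call $h,2h,4h,\dots$ *scales*. Take a large scale $L$, delete from $\pi$ all tasks arriving after $L$, and put $\hat T_j=\min\{T_j,L\}$. By (1) at time $2L$,

$$\mathbb E\sum_jw(\hat T_j)\le3\lambda LJ.\tag{5}$$

*Step 1: Definitions.* The mean measure of the pairs $(x_j,\hat T_j)$, divided by $\lambda L$, is a probability law with first marginal $\mu$. Let $M(x)$ be the smallest conditional median of the second coordinate given $x$. By (5), $\int w(M)\,d\mu\le6J$.

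For a scale $a$, put $G_a=\{x:M(x)\le a\}$. Let $r(x,a)$ be the least $r\ge0$ with

$$\lambda a\,\mu\big(B(x,r)\cap G_a\big)\ge\delta,$$

or $D$ if there is none. This is nonincreasing in $a$.

Let $A(x)$ be the least scale $a$ with $w(a)\ge\beta r(x,a)$, and put $r(x)=r(x,A(x))$. Since $w$ is unbounded and $r(x,a)\le D$, the function $A$ is bounded independently of $L$. We may therefore assume that every scale $a$ used below is smaller than $L$.

Divide $[0,2L)$ into slots of length $h$ and choose one uniformly. Let $\Gamma$ be the set of locations where $\pi$ starts a service in that slot, or an arbitrary point if there are none. Joining the $m$ vehicles' paths gives a path through $\Gamma$ of length at most $m(h+D)\le2mh$.

*Step 2: Hitting probabilities.* We claim that

$$\mathbb P\big(d(x,\Gamma)\le r(x,a)\big)\ge\frac{\delta h}{32a}.\tag{6}$$

This is clear if $r(x,a)=D$. Otherwise, divide $[0,L)$ into windows of length $a$ and choose one uniformly. The number $Y$ of its arrivals in $B(x,r(x,a))\cap G_a$ is Poisson with mean $y\ge\delta$. Let $Y'$ count those with $T_j\le a$. The definition of $G_a$ gives $\mathbb EY'\ge y/2$. By Cauchy–Schwarz,

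$$\mathbb P(Y'>0)\ge\frac{(y/2)^2}{y+y^2}\ge\frac\delta8 .$$

A task counted by $Y'$ starts service in its own window or the next. Hence each slot is accounted for by at most two windows. In expectation, at least $\delta L/(16a)$ of the $2L/h$ slots therefore contain a service start in the ball. This proves (6), and so (c).

*Step 3: A travel bound.* Let $a(x)$ be either $A(x)$ or $\max\{h,A(x)/2\}$, and put

$$\psi(x)=\min\{\beta r(x,a(x)),\,w(a(x))\}.$$

We claim that

$$\int\psi\,d\mu\le\frac J\delta\big(\sigma(1-\rho)+20\delta\big).\tag{7}$$

For a task $j$, write $a=a(x_j)$. Call $j$ *isolated* if no other task $i$ satisfies

$$x_i\in G_a,\qquad d(x_i,x_j)<r(x_j,a),\qquad|\alpha_i-\alpha_j|\le2a .$$

These conditions define a region of Poisson mean at most $4\delta$. By Mecke's formula [14], the other points seen from a point of a Poisson process have the law of the original process. Thus

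$$\mathbb E\sum_{j\text{ isolated}}\psi(x_j)\ge(1-4\delta)\lambda L\int\psi\,d\mu .$$

Call $j$ *late* if it is unfinished at time $(1+\delta)L$. By (5), the expected number of late tasks is at most $3\lambda LJ/w(\delta L)=o(L)$. By Cauchy–Schwarz, their expected total service time is also $o(L)$.

If $j$ is neither late nor first on its vehicle, let $i$ be its predecessor and put $e_j=b_j-b_i-s_i$. These gaps and the services of the non-late tasks occupy at most $m(1+\delta)L$ units of vehicle time. Hence

$$\mathbb E\sum_je_j\le m(1-\rho+\delta)L+o(L).$$

If such a task $j$ is isolated, then

$$\psi(x_j)\le\beta\sigma e_j+w(\hat T_j)+w(\hat T_i)+w(M(x_i)).\tag{8}$$

To see this, suppose (8) fails. Then $d(x_i,x_j)\le\sigma e_j<r(x_j,a)$, and $T_j,T_i,M(x_i)<a$. In particular $e_j\le3D\le a$. It follows that $\alpha_i\le b_j\le\alpha_j+a$ and $\alpha_j\le b_j=\alpha_i+T_i+e_j\le\alpha_i+2a$. This contradicts isolation.

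Now sum (8), noting that each task is a predecessor at most once. Bound $\psi$ by $\beta D$ for late and first tasks. This gives

$$(1-4\delta)\int\psi\,d\mu\le\frac J\delta\,\sigma(1-\rho+\delta)+12J+o(1),$$

which implies (7) for large $L$.

For $a=\max\{h,A/2\}$, minimality of $A$ gives $\psi=w(A/2)\ge2^{-Q}w(A)$ wherever $A>h$. So (7) proves (a). For $a=A$ we have $\psi=\beta r$, so

$$\frac\lambda m\int r\,d\mu\le\sigma(1-\rho)+20\delta.\tag{9}$$

For $\sigma=1/3$ this is (b), and the proof is complete in that case.

*Step 4: Equal speed.* Let $\sigma=1$. If $\lambda h<\delta$, then (b) follows from $r\le h$. So assume $\lambda h\ge\delta$. Then $\lambda A(x)\,\mu(B(x,r(x)))\ge\delta$ for every $x$, including when $r(x)=D$.

Let $N$ be the least power of two with $N\ge2\Lambda^4$. We will replace $A$ by $NA$ and $r$ by $r'(x)=r(x,NA(x))\le r(x)$. By (3) and (6), this preserves (a) and (c). It remains to control the set

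$$\mathcal X=\{x\in\operatorname{supp}\mu:\ r'(x)>r(x)/4\}.$$

Call a ball $B$ centered in $\operatorname{supp}\mu$ *thin* if $\lambda h\mu(B)\le\Lambda^{-3}$. By regularity, enlarging a thin ball by a factor $2^k$, with $k\le3$, multiplies its measure by at most $\Lambda^k$.

Fix $x\in\mathcal X$ and put $a=A(x)$. Let $B$ be the first thin ball in the sequence $B(x,2^{-k}r(x))$, $k=2,3,\dots$, or let $B=\{x\}$ if there is none. If $k=2$, then $\lambda a\mu(B)\ge\delta\Lambda^{-2}$. In the other cases, $\lambda h\mu(B)\ge\Lambda^{-4}$. So in every case

$$\lambda a\,\mu(B)\ge\frac{2\delta}N>2\lambda a\,\mu(B\cap G_a),$$

where the last inequality uses $x\in\mathcal X$. Therefore either $M(x)>a$, or $x$ is the center of a thin ball in which $\{M>a\}$ has more than half the mass.

By the Vitali covering lemma [15], a family of balls of bounded radii has a disjoint subfamily whose fivefold enlargements cover its union. Consequently, for every $y$,

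$$\mu(\mathcal X\cap\{A>y\})\le(1+2\Lambda^3)\,\mu\{M>y\}.$$

Integrating over levels gives $\int_{\mathcal X}w(A)\,d\mu\le18\Lambda^3J$. Using (9) and $\beta r\le w(A)$, we obtain

$$\frac\lambda m\int r'\,d\mu\le\frac{1-\rho+20\delta}4+18\Lambda^3\delta\le\frac25(1-\rho).\qquad∎$$

Fix $A$, $r$ and the law of $\Gamma$ from Lemma 2. Put $\ell(x)=\bar s+2r(x)$, the nominal time for a detour and a service. Assumption 2 and (b) give

$$\ell<h,\qquad\lambda\int\ell\,d\mu\le(1-10\varepsilon)m.\tag{10}$$

The threshold $\theta$ depends on the arrivals, so the next estimate must hold for all thresholds at once.

**Lemma 3 (Tasks Below a Threshold).** At a fixed time $t$, let $t_j=t-\alpha_j$ for every task that has arrived, whether served or not. Define

$$X(z)=\sum_jw'(t_j)\,\mathbf 1\{t_j\ge h,\ w(t_j)\le z\ell(x_j)\},\qquad\Xi(t)=\sup_{z\ge0}\big(X(z)-(1-8\varepsilon)mz\big).$$

Then $\mathbb E\,\Xi(t)\le C\lambda w(h)$.

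*Proof.* Put $z_i=(1+\varepsilon)^iw(h)/h$, $X_i=X(z_i)$ and $y_i=(1-9\varepsilon)mz_i$. The function $X$ is nondecreasing and vanishes on $[0,z_0]$. Also $y_i\le(1-8\varepsilon)mz_{i-1}$. Hence

$$\Xi(t)\le\sum_{i\ge1}X_i\mathbf 1\{X_i>y_i\}.$$

Integrating $w'$ over ages gives $\mathbb EX_i\le\lambda z_i\int\ell\,d\mu$. By (10), this is at most $(1-10\varepsilon)mz_i$ and also at most $\lambda w(h)(1+\varepsilon)^i$.

A task counted in $X_i$ has $w(t_j)\le z_ih$. By (3), it also has $t_j\ge h\,(w(t_j)/w(h))^{1/Q}$. Its contribution is therefore at most

$$Qw(t_j)/t_j\le g_i:=Qz_i(1+\varepsilon)^{-i/Q}.$$

Mecke's formula now gives

$$\mathbb E\big[X_i\mathbf 1\{X_i>y_i\}\big]\le\mathbb EX_i\cdot\mathbb P(X_i>y_i-g_i).$$

Bernstein's inequality for a Poisson sum with terms in $[0,g_i]$ [16] states that

$$\mathbb P(X_i\ge\mathbb EX_i+u)\le\exp\Big(-\frac{u^2}{2g_i(\mathbb EX_i+u/3)}\Big).$$

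Take $u=\varepsilon mz_i/2$. For all but at most $C$ initial indices we have $g_i\le u$, and then

$$\mathbb P(X_i>y_i-g_i)\le\exp\big(-\varepsilon^2(1+\varepsilon)^{i/Q}/(8Q)\big).$$

Multiplying by $\lambda w(h)(1+\varepsilon)^i$ and summing proves the lemma. ∎

We can now prove the main result.

**Theorem 1 (Planning with the Antiderivative).** Under Assumptions 1 and 2, with $F'=f$,

$$J_f(F\text{-HORIZON})\le C(Q,\bar\rho)\,\big(J_f^*(1/3)+f(h)\big).$$

If the demand is also $\Lambda$-regular, then

$$J_f(F\text{-HORIZON})\le C(Q,\bar\rho,\Lambda)\,\big(J_f^*(1)+f(h)\big).$$

In particular, these bounds hold for $f(t)=t^q$ and $c^{q+1}$-HORIZON, with $Q=\max\{1,q\}$.

*Proof.* Take a schedule $\pi$ of the relevant speed with $J_f(\pi)<\infty$; if there is none, there is nothing to prove. By (4), Lemma 2 applies and $J\le C(J_f(\pi)+f(h))$. Since $f\le w$, it suffices to show that $J_w(F\text{-HORIZON})\le CJ$.

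*Step 1: Duration of a round.* Consider a round starting at a tick $t$. Until Step 4, expectations over the round are conditional on the history at $t$. Let $\Delta$ be its duration.

Independent centered random variables satisfy $\|\sum\xi_i\|_{Q+1}^2\le Q\sum\|\xi_i\|_{Q+1}^2$ [17]. If $\bar s>0$, a route contains at most $h/\bar s$ tasks. By Assumption 2, the largest overrun of the $m$ routes thus has $L^{Q+1}$ norm at most $\varepsilon h$. Including the wait for a tick,

$$\|\Delta\|_{Q+1}\le(1+2\varepsilon)h.$$

Assumption 1 for $w$ and Hölder's inequality then give

$$\mathbb E\big[w(t_j+\Delta)-w(t_j)\big]\le(1+2\varepsilon)(1+2h/t_j)^{Q-1}\,h\,w'(t_j).\tag{11}$$

*Step 2: Testing the plan.* Fix a realization of $\Gamma$. Let $G$ consist of the outstanding tasks with $d(x_j,\Gamma)\le r(x_j)$ and $w(t_j)>\theta\ell(x_j)$. Follow the path through $\Gamma$ and make a round trip to each task of $G$. Lemma 1 gives

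$$\sum_{j\in G}\big(w(t_j)-\theta\ell(x_j)\big)\le3mh\theta.$$

Keep the state of the policy fixed and average over the law of $\Gamma$. By (c),

$$\sum_{j\in\mathcal T}\frac{\big(w(t_j)-\theta\ell(x_j)\big)_+}{A(x_j)}\le Cm\theta.\tag{12}$$

*Step 3: Cost accrued in a round.* The cost accrued during the round, measured with $w$, is at most

$$U=\sum_{j\in\mathcal T}\big(w(t_j+\Delta)-w(t_j)\big)+n\,w(\Delta),$$

where $n$ counts the new arrivals. These arrivals are independent of $\Delta$, so the last term has mean $\lambda\mathbb E[\Delta w(\Delta)]\le C\lambda hw(h)$.

Let $K$ be a large constant. Call a task *young* if $t_j\le KA(x_j)$, and *old* otherwise.

By Lemma 3, the old tasks with $w(t_j)\le(1+\varepsilon)\theta\ell(x_j)$ satisfy

$$\sum w'(t_j)\le X((1+\varepsilon)\theta)\le(1-7\varepsilon)m\theta+\Xi(t).$$

Every other old task has $w(t_j)-\theta\ell(x_j)\ge\varepsilon w(t_j)/2$. By (3), it satisfies

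$$w'(t_j)\le\frac{2Q}{\varepsilon K}\cdot\frac{w(t_j)-\theta\ell(x_j)}{A(x_j)}.$$

By (12), these terms sum to at most $\varepsilon m\theta$ once $K$ is large. Choose $K$ also so that $(1+2\varepsilon)(1+2/K)^{Q-1}\le1+3\varepsilon$. By (11) and Lemma 1, the old tasks contribute to $\mathbb EU$ at most

$$(1+3\varepsilon)h\big((1-6\varepsilon)m\theta+\Xi(t)\big)\le(1-\varepsilon)^3mh\theta+2h\Xi(t)\le(1-\varepsilon)R+2h\Xi(t).$$

A young task contributes at most $Cw(h)$ if $t_j<h$, and at most $Chw'(t_j)$ otherwise. Sum these bounds over all past arrivals with $t_j\le KA(x_j)$, served or not. At a fixed time, the sum has unconditional mean at most

$$C\lambda h\Big(w(h)+\int w(KA)\,d\mu\Big)\le C\lambda hJ,$$

by (3) and (a). Altogether,

$$\mathbb E[U\mid\text{history}]\le(1-\varepsilon)R+V(t).\tag{13}$$

Here $V(t)\ge0$ depends only on the arrivals, and $\mathbb EV(t)\le C\lambda hJ$ at every fixed $t$.

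*Step 4: Summation.* Sum (13) over the rounds that start by time $L$. Bound the sum of their $V$ terms by the sum over all ticks up to $L$. This gives

$$\mathbb E\sum U\le(1-\varepsilon)\,\mathbb E\sum R+C\lambda J(L+h).$$

The right side is finite because $\mathbb E\sum R\le\lambda Lw(L)$. A served task has accrued at least the weight at which it was collected, so $\sum R\le\sum U$. Therefore $\mathbb E\sum U\le C\lambda J(L+h)/\varepsilon$. This bounds the expected cost accrued by time $L$. Divide by $\lambda L$ and let $L\to\infty$. ∎

## V. Necessity of the Exponent

### A. One Vehicle in the Euclidean Plane

**Theorem 2 (Every Other Exponent Fails).** Fix $q>0$ and $p\ge1$ with $p\ne q+1$. Fix also $\rho\in[0,\bar\rho]$, $\sigma\in(0,1]$ and $h\ge13/\varepsilon$. Then the ratio

$$\frac{J_q(c^p\text{-HORIZON})}{J_q^*(\sigma)+h^q}$$

is unbounded over single-vehicle instances in $[0,12]\times[0,1]$ that have load $\rho$, constant service times, $1$-regular demand and $h_0\le h$.

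*Proof.* Let square 1 be $[0,1]^2$, where the vehicle starts, and let square 2 be $[11,12]\times[0,1]$. Square $i$ contains an $n_i\times n_i$ grid of spacing $1/n_i$. Tasks of class $i$ arrive uniformly on this grid at total rate $\lambda_i=\kappa n_i^{-q}$. Every service takes time $\rho/\lambda$, where $\lambda=\lambda_1+\lambda_2\le2\kappa$.

We choose $n_1\ge8h$ and $n_2$ first, and then take $\kappa$ large. For large $\kappa$, every site has rate above $1/h$, and $h_0\le h$.

*Step 1: A good schedule.* Let $c_0=56/(\sigma(1-\rho))$. Release cycle $k$ at time $kc_0$. It serves the tasks that have arrived by then in row $k\bmod n_i$ of each grid, and it travels a distance of at most $28$. Execute the cycles in order.

Allow each cycle the full travel time $28/\sigma$. The cycle durations $Y_k$ are then independent, and $\mathbb Ee^{Y_k-c_0}\le1$ for large $\kappa$. By the maximal inequality for exponential supermartingales, cycle $k$ ends after $(k+1)c_0+y$ with probability at most $e^{-y}$.

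A class-$i$ task has system time at most $(n_i+1)c_0$ plus this overrun. Applying Cauchy–Schwarz to the number of tasks in a cycle and the $q$-th power of its overrun, we get

$$\lambda\big(J_q^*(\sigma)+h^q\big)=O(\kappa),$$

with a constant independent of $n_1$ and $n_2$. It therefore suffices to fix an arbitrary $\gamma$, assume $\lambda J_q(c^p\text{-HORIZON})<\gamma\kappa$, and reach a contradiction for suitable $n_1,n_2$.

We will use finitely many arrival counts, each at one site and over a window at a fixed offset from the current tick. Call a tick *good* if all these windows lie after time $0$ and all the counts are within a factor of two of their means. After an initial period, the probability that a tick is bad tends to zero as $\kappa\to\infty$. By Cauchy–Schwarz, bad ticks also carry a vanishing fraction of each expected count.

*Step 2: Class 1 always offers a valuable row.* Consider a good tick $t$. During $[t-n_1/4,t]$ and in the current plan, the vehicle stops at no more than $(n_1/4+h)n_1+1\le n_1^2/2$ sites of grid 1. So some row contains at least $n_1/2$ other sites.

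Those sites hold at least $\lambda_1/32$ tasks that arrived during $[t-n_1/4,t-n_1/8]$. Select $\lceil\lambda_1/32\rceil$ of them. They need at most one unit of service time. Since $t^{p-1}\le w(t)\le(t+H)^{p-1}$, their weight is at least

$$\Pi=\frac{\lambda_1}{32}\Big(\frac{n_1}8\Big)^{p-1}=\frac{\kappa\,n_1^{p-1-q}}{32\cdot8^{p-1}}.$$

Call a round *marked* if its route has a leg from square 1 to square 2, or if it contains no class-1 task. We claim that a marked round at a good tick collects class-2 weight at least $\Pi/2$.

Delete all class-2 tasks from its plan. This delays no class-1 task, and it either empties the route or shortens it by at least $10$. In both cases the selected tasks can be appended. Optimality of the plan and Observation 1 show that the deleted weight is at least $(1-\varepsilon)\Pi$, which proves the claim.

*Step 3: Marked rounds are frequent.* Put $K=(3\gamma)^{1/q}$ and let $L$ be large. By the assumed cost bound and Markov's inequality, in expectation at least $\lambda_2L/2$ class-2 tasks are completed by time $L$ with $T_j\le Kn_2$.

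A round stops at no more than $2hn_2$ sites of grid 2. At a good tick, it therefore serves at most $4hK\lambda_2$ such tasks.

An unmarked round that serves class 2 must start in square 2, so the preceding round is marked. Thus the number of rounds serving class 2 is at most twice the number of marked rounds. For large $\kappa$, the expected number of marked rounds at good ticks before $L$ is consequently at least $\phi L$, where $\phi=1/(20hK)$.

*Step 4: The case $p<q+1$.* Fix $n_1=\lceil8h\rceil$. By Steps 2 and 3, the expected class-2 weight collected in rounds starting before $L$ is at least $\phi L\Pi/2$. This is a fixed positive multiple of $\kappa L$.

On the other hand, $y^{p-1}\le n_2^{p-1}(1+(y/n_2)^q)$ for all $y>0$. Apply this with $y=t_j+H$ and use the assumed cost bound. It shows that the same expected weight is $O(\kappa Ln_2^{p-1-q})$. This is a contradiction for large $n_2$.

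*Step 5: The case $p>q+1$.* Take $n_2=1$, so that $\lambda_2=\kappa$. Choose $a\ge2h$ with $\phi\varepsilon h(a/2)^q>2\gamma$. Then choose $n_1$ so large that $\Pi/2>2\kappa a(a+H)^{p-1}$.

At a good tick $t$, the class-2 arrivals in $[t-a,t]$ weigh less than $\Pi/2$. So a marked round at $t$ serves a class-2 task older than $a$.

Since $p>1$, an optimal plan never serves a task while deferring an older one at the same site, because exchanging them would lower (2). Hence all class-2 arrivals in $[t-a,t-a+\varepsilon h)$ are still outstanding at $t$. There are at least $\kappa\varepsilon h/2$ of them, and each has accrued cost at least $(a/2)^q$.

These windows are disjoint for different ticks. The expected cost accrued by time $L$ therefore exceeds $\gamma\kappa L$, a contradiction. ∎

### B. Arbitrary Policies on a Finite Network

The need to match the policy to the moment is not specific to re-optimization.

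**Theorem 3 (No Policy Suits All Moments).** For every $\gamma$, there is a single-vehicle instance with zero service times on a finite metric space of diameter $1$ with the following property. Every unit-speed schedule $\pi$ satisfies $J_q(\pi)>\gamma\,(J_q^*(1/3)+1)$ for some $q\in[1,2]$.

*Proof.* Let all distances between distinct sites be $1$. Take an integer $K\ge100$ and put $N=K^{6K}$. Class $k\in\{1,\dots,K\}$ has $n_k=N^k$ sites, which share equally the rate $\lambda_k=\kappa N^{-k-k^2/(2K)}$. Choose $\kappa$ so that every site has rate at least $1$.

Put $q_k=1+k/K$ and $V_k=\lambda_kn_k^{q_k}$. For $l\ne k$,

$$\lambda_ln_l^{q_k}=V_kN^{-(l-k)^2/(2K)}\le V_k/K^3.$$

Let a vehicle of speed $1/3$ give every second visit to class $k$ and rotate the remaining visits among the other classes, cycling through the sites of each. System times are at most $6n_k$ in class $k$ and at most $6Kn_l$ in class $l$. Since also $\lambda\le2V_k$,

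$$\lambda\big(J_{q_k}^*(1/3)+1\big)\le74V_k.$$

Now fix $\pi$. A *stop* is a maximal run of services at one site, and at most $L+1$ stops begin by time $L$. Restrict $L$ to multiples of $Kn_K$. For some $k$ and arbitrarily large $L$, class $k$ receives at most $(L+1)/K$ stops in expectation.

Divide $[0,L)$ into windows of length $a=Kn_k/100\ge K$. There are $100L/K$ pairs consisting of a class-$k$ site and a window. At most one stop straddles each window boundary, so in expectation at most $3L/K$ pairs contain a service.

Flag a pair if its site is served in that window or the next, or if its window is the last. For large $L$, the expected fraction of flagged pairs is at most $0.07$. The arrival count of a pair is Poisson with mean $y\ge1$, so its second moment is at most $2y^2$. By Cauchy–Schwarz, flagged pairs contain at most a fraction $\sqrt{0.14}<1/2$ of the expected class-$k$ arrivals.

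Every other class-$k$ task has waited at least $a$ by time $L$. Hence

$$\lambda J_{q_k}(\pi)\ge\tfrac12\lambda_ka^{q_k}\ge KV_k/200.$$

Taking $K$ large completes the proof. ∎

## VI. Conclusion

For rolling-horizon $p$-norm routing under Poisson arrivals, $p=q+1$ is the only exponent that gives a uniform constant-factor guarantee on the $q$-th moment of the system time. In particular, re-optimizing the true objective can be arbitrarily worse than re-optimizing its antiderivative.

The guarantee has an additive horizon term, and it uses extra travel speed unless the demand is regular. Its constants are large and grow as $\bar\rho\to1$. Our theorems concern Algorithm 1 and do not cover the original $c^p$-BATCH policy, whose fragments are defined by task count. It remains open whether the extra speed is needed for irregular demand, and whether the result extends to asymmetric travel times.
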